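# Aircraft Landing Problem: Hardness of Runway Allocation for a Given Landing Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the static aircraft landing problem when the landing sequence is given and only the runways and landing times remain to be chosen. Awasthi, Kramer and Lässig treat one runway by an $O(N^3)$ algorithm for $N$ aircraft, and several runways by a heuristic. We determine how far an exact algorithm can be extended. Fix a matrix of positive integer separation times between aircraft types that satisfies the triangle inequality. Each aircraft has its own rational time window, target time and penalty rates, and different runways need no separation. If all entries of the matrix are equal, the problem is polynomial for any number $R$ of runways. For every other such matrix it is strongly NP-hard when $R$ is part of the input, and W[2]-hard with parameter $R$. Under the Strong Exponential Time Hypothesis it then has no $O(N^{R-3-\varepsilon})$ algorithm for any fixed $R\ge5$ and $\varepsilon>0$. Two aircraft types suffice for these lower bounds. A dynamic program needs $O(N^{R+2})$ operations for fixed $R$, so the exponent is determined up to an additive constant.

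## 1 Introduction

An arriving aircraft needs a runway, a place in the landing sequence and a landing time. The time must lie in a window, and a penalty is paid for missing a target time. Aircraft on the same runway must also be kept apart because of wake turbulence. The required separation depends on the types of the two aircraft, and an airport works with a small fixed table of such separations.

Awasthi, Kramer and Lässig [1] split this aircraft landing problem (ALP) into a search over sequences and the evaluation of a given sequence. For one runway they give an $O(N^3)$ evaluation in the special case where only consecutive aircraft constrain each other. The triangle inequality guarantees this case. For several runways they allocate the aircraft greedily, and they leave the optimality of this step unproved. One might hope that some better rule is both exact and fast, since the order is already known and the table is of constant size.

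This work shows that, unless P = NP, the hope fails for every non-constant table of positive integers satisfying the triangle inequality. It already fails for two types when three of the four separations are 60 seconds and the fourth is 61 seconds. For each such table we also show, under the Strong Exponential Time Hypothesis (SETH), that the best exponent of $N$ on $R\ge5$ runways lies between $R-3$ and $R+2$. The hard instances use individual penalty rates and windows on a fine time grid. We show that the fine grid cannot be avoided. The full classification is Theorem 2 in Section 7.

## 2 Related Work

In 1988, Garey, Tarjan and Wilfong [2] timed a fixed job order on one machine, with symmetric penalties, in $O(N\log N)$ time. The ALP model used here was studied by Beasley *et al.* [3] in 2000. In 2001, Hurink and Knust [4] obtained the closest earlier hardness result that we know. They showed that list scheduling cannot efficiently produce a dominant set of schedules on parallel machines with precedence constraints and sequence-dependent setup times. Their setup times are part of the input, whereas ours come from one fixed table. After the work [1] of 2013, Briskorn and Stolletz [5] and Lieder *et al.* [6] gave dynamic programs for the ALP with aircraft classes. Our upper bound adapts this standard approach. In 2018, Faye [7] gave a quadratic algorithm for timing a fixed sequence of planes.

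Several related lower bounds concern problems in which no order is given. In 2014, Elffers and de Weerdt [8] proved that scheduling with time windows and two non-unit job lengths is NP-complete on one machine. In 2024, Heeger and Molter [9] proved that minimizing the number of tardy equal-length jobs with release dates is W[2]-hard in the number of machines. As in their reduction from Hitting Set, we store a chosen value in the offset of a periodic train of jobs. In 2026, Bringmann, Dürr and Węgrzycki [10] proved tight SETH bounds for several multi-machine problems in terms of the total processing time. Our bound is in terms of the number of aircraft and holds for constant separations. The splitting of a formula's variables into groups, used in Section 7, is standard; see Pătraşcu and Williams [11].

## 3 Problem Formulation

Fix a finite set of aircraft types and positive integers $S_{\alpha\beta}$, the separation when type $\beta$ follows type $\alpha$ on the same runway. Throughout we assume the triangle inequality
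$$S_{\alpha\gamma}\le S_{\alpha\beta}+S_{\beta\gamma}\quad\text{for all types }\alpha,\beta,\gamma,\text{ not necessarily distinct.}$$
Hence it suffices to check consecutive landings on each runway. Let

- $N$ = the number of planes, numbered in the given sequence, each with a type,
- $R$ = the number of runways,
- $E_i\le T_i\le L_i$ = the rational earliest, target and latest landing times of plane $i$,
- $g_i,h_i>0$ = its penalty rates for earliness and tardiness,
- $ST_i$ = its scheduled landing time.

Planes of types $\alpha$ and $\beta$ landing at times $x$ and $x'$ *conflict* if $-S_{\beta\alpha}<x'-x<S_{\alpha\beta}$. A schedule gives every plane a runway and a time. It is *feasible* if all windows are met and conflicting planes use different runways. It *respects the sequence* if $ST_1\le\dots\le ST_N$. The problem $\mathrm{ALP}(S)$ is to minimize
$$\sum_{i=1}^N\bigl(g_i\max\{0,T_i-ST_i\}+h_i\max\{0,ST_i-T_i\}\bigr)$$
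over the feasible schedules that respect the sequence.

We reduce from the following *covering problem*. The input consists of integers $k,m\ge1$ and $n\ge2$, and sets $G_{e,r}\subseteq\{1,\dots,n\}$ for $1\le e\le m$ and $1\le r\le k$. A vector $\xi\in\{1,\dots,n\}^k$ *covers* $e$ if $\xi_r\in G_{e,r}$ for some $r$. The question is whether some vector covers every $e$.

## 4 The Construction

In this section $S$ is not constant. Then some two types have a non-constant $2\times2$ submatrix, so one of its off-diagonal entries differs from one of its diagonal entries. Call the types $a$ and $b$, where $S_{aa}$ is that diagonal entry.

Reversing time and the sequence, and exchanging earliness with tardiness, turns an instance for $S$ into an equivalent instance for its transpose. We may therefore assume $S_{ba}\ne S_{aa}$. Write
$$A=S_{aa},\qquad B=S_{ab},\qquad C=S_{ba},\qquad \sigma=B+C .$$
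Then $C\ne A$, and $\sigma\ge A$ by the triangle inequality. Only the types $a$ and $b$ will be used.

The plan is to let $k$ runways store $\xi$ in small delays and one more runway store a bit. Two further runways let the schedule choose between two linear costs, which is the source of hardness.

**Definition 1.** Put $R=k+3$, $P=mk$, $H=kn+2P$ and $\Omega=11nH$. Every plane has an integer *nominal time*. Its *offset* is the number $o$ such that it lands at its nominal time plus $o/(8\Omega)$. We describe windows by intervals of offsets. The instance has $P$ *phases*, and in phase $p$ we use the ranges
$$I_1=\{-\Omega\},\quad I_{r+1}=[(r-1)n+1,\;rn]\ \ (1\le r\le k),$$
$$I_{R-1}=[kn+2p-1,\;kn+2p],\quad I_R=\{\Omega\}.$$
A *state* is a vector $z\in I_1\times\dots\times I_R$. It encodes
$$\xi_r=z_{r+1}-(r-1)n,\qquad t=z_{R-1}-(kn+2p-1).$$
We write $z^{(s)}$ for $z$ with its $s$th entry deleted.

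The ranges are disjoint and increasing. The *inner* entries $z_2,\dots,z_{R-1}$ lie in $[1,H]$.

**Definition 2.** A *round* is a set of planes with the same type and nominal time. There are three kinds.

- A *full* round has $R$ planes, with windows $I_1,\dots,I_R$.
- An *inner* round has $R-2$ planes, with windows $I_2,\dots,I_{R-1}$.
- A *short* round has $R-1$ planes, the $j$th with window $[\min I_j,\max I_{j+1}]$.

A *free plane* is an $a$-plane with window $[-\Omega,\Omega]$.

All these planes land within $1/8$ of their nominal times. In particular, the planes of a round conflict pairwise. The given sequence will list the planes by increasing earliest landing time.

**Definition 3.** Two disjoint sets $U,V$ of planes, of equal size and with windows in $[-\Omega,\Omega]$, form a *link* if the following hold.

1. For all $u\in U$ and $v\in V$, the nominal time of $v$ exceeds that of $u$ by exactly the separation required when $v$ follows $u$.
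2. There is a set $Q$ of $R-|U|$ further planes, the *blockers*, such that for all landing times in the windows the planes of $U\cup Q$ conflict pairwise, and so do those of $V\cup Q$.

The *excess* of the link is the sum of the offsets in $V$ minus the sum of those in $U$.

**Lemma 1.** *In a feasible schedule the two sets of a link occupy the same runways. On each of them the plane of $V$ has at least the offset of the plane of $U$. Hence the excess is non-negative, and it is zero only if these offsets are equal on every runway.*

*Proof.* Each of $U\cup Q$ and $V\cup Q$ occupies all $R$ runways, so $U$ and $V$ occupy the same ones. A plane of $V$ lands after every plane of $U$, since their nominal times differ by at least 1. By condition 1, the separation constraint between two such planes says exactly that the offset does not decrease. ∎

The next lemma is the only place where the values of the separations matter.

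**Lemma 2.** *For every phase there is a set of $O(R)$ planes with a list of links, called a selector. It begins with a full $a$-round (the input) and ends with a full $a$-round (the output). All other planes land in between, and they include a distinguished short round. Moreover:*

*(i) If a feasible schedule gives every listed link excess zero, then the input and output have the same state $z$, and the distinguished round has offsets $z^{(s)}$ for some $s$.*

*(ii) For every state $z$ and each $s\in\{1,R\}$, some feasible schedule that respects the sequence has these offsets and gives every listed link excess zero.*

*Proof.* For the last claim in (i), it suffices to show that the offsets of the distinguished round are distinct entries of $z$. Indeed, its $j$th window contains only the entries $z_j$ and $z_{j+1}$. Once some plane $j$ takes $z_{j+1}$, every later plane must also take the larger of its two entries.

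Let the input have nominal time 0. We distinguish three cases.

**Case 1: $\sigma=A$.** Put the distinguished round, of type $b$, at time $B$, and the output at time $A$. The only link is (input, output), with no blockers.

If its excess is zero, every runway has the same offset $z_j$ at both ends. A $b$-plane lands between the two ends of its runway. The separation $B$ forces its offset to be at least $z_j$, and the separation $C=A-B$ forces it to be at most $z_j$. The $b$-planes use different runways, which proves (i).

For (ii), give all planes on runway $j$ the offset $z_j$, and put no $b$-plane on runway $s$.

**Case 2: $\sigma=2A$.** Put the distinguished round, of type $b$, at time $B$, a free plane at time $A$, and the output at time $2A$. Since $C\neq A$, we have $B\ne A$.

The free plane conflicts with every $b$-plane, because $-C+1\le B-A\le B-1$. Let $X$ consist of the free plane and the $b$-planes. Then (input, $X$) and ($X$, output) are links with no blockers, and Lemma 1 gives (i).

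For (ii), give all planes on runway $j$ the offset $z_j$, and put the free plane on runway $s$.

**Case 3: $\sigma>A$ and $\sigma\ne2A$.** Put $\tau=A\sigma$. The selector has the following planes besides the input.

- Inner $a$-rounds at the times $i\sigma$ for $1\le i\le A-1$, and inner $b$-rounds at the times $i\sigma+B$ for $0\le i\le A-1$.
- The distinguished short $a$-round at $\tau$, a short $b$-round at $\tau+B$, and the output at $\tau+\sigma$.
- Free planes $y$ at $\tau-A$ and $y'$ at $\tau+\sigma-A$.
- *Early guards*: $a$-planes fixed at the landing times $jA-\frac18$ for $1\le j\le\sigma-2$.
- *Late guards*: $a$-planes fixed at the landing times $jA+\frac12$ for $1\le j\le\sigma-1$, and also for $j=\sigma$ if $\sigma>2A$.

Let $X_0$ consist of the inner planes of the input, and let $X_1,\dots,X_{2A-1}$ be the inner rounds in order of time. The listed links are:

1. $(X_i,X_{i+1})$ for $0\le i\le 2A-2$;
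2. ($X_{2A-1}\cup\{y\}$, short $a$-round);
3. (short $a$-round, short $b$-round);
4. (short $b$-round $\cup\,\{y'\}$, output).

Condition 1 of Definition 3 is immediate. Each free plane conflicts with the $b$-round that shares its side of a link, because their nominal times differ by $C-A\in[-B+1,C-1]$. It remains to find the blockers.

Consider the $a$-round and the $b$-round of one link. Let $\theta$ be the nominal time of the $a$-round if that round comes first, and this time minus $A$ otherwise. An $a$-plane landing at $x$ is *in the slot* if
$$\theta+\delta<x<\theta+A+\delta$$
for every displacement $\delta=o/(8\Omega)$ allowed by the windows of the two rounds. The condition $\theta+\frac18<x<\theta+A-\frac18$ is always sufficient.

A plane in the slot conflicts with both rounds. It is less than $A$ away from every plane of the $a$-round. Its time minus that of a $b$-plane lies in $(-B,A-B)$ if the $a$-round comes first, and in $(C-A,C)$ otherwise. Both intervals are contained in $(-B,C)$. Two planes in the same slot also conflict with each other.

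*The links in item 1* need two blockers each. Here $0<\delta<\frac18$. Also $\theta\ge0$, and either $\theta=\tau-\sigma$ or $\theta\le\tau-\sigma-A$. In particular, $\theta<(\sigma-1)A$ and $\theta\ne\tau-2A$.

- For the first blocker let $j=\lceil\theta/A\rceil\le\sigma-1$. If $j\ge1$, the late guard at $jA+\frac12$ is in the slot. If $j=0$, the last plane of the input, which lands at $\frac18$, is in the slot.
- For the second let $j=\lfloor\theta/A\rfloor+1\le\sigma-1$, so that $\theta+1\le jA\le\theta+A$. If $j\le\sigma-2$, the early guard at $jA-\frac18$ is in the slot. If $j=\sigma-1$, then $jA$ is the nominal time of $y$. It is at most $\theta+A-1$ because $\theta\ne\tau-2A$, so $y$ is in the slot.

*Link 2* has $\theta=\tau-A$. The late guard at $\tau-A+\frac12$ is in the slot and also conflicts with $y$.

*Link 3* has $\theta=\tau$. If $\sigma>2A$, the late guard at $\tau+\frac12$ is in the slot. If $\sigma<2A$, then $y'$ is in the slot, since its nominal time lies in $[\tau+1,\tau+A-1]$.

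*Link 4* needs no blockers.

To prove (i), let $z$ be the input state. By Lemma 1, the offsets of the distinguished round are the inner entries of $z$ together with the offset of $y$. The output has these offsets and that of $y'$. But the output contains $-\Omega$ and $\Omega$, which are not inner entries. So these are the offsets of $y$ and $y'$, in some order, and (i) follows.

To prove (ii), give $y$ the offset $-\Omega$ if $s=R$ and $\Omega$ if $s=1$. Give $y'$ the opposite offset. Give both short rounds the offsets $z^{(s)}$, and allocate the runways as follows.

- Runway $j$, for $2\le j\le R-1$, takes the plane with offset $z_j$ from every round.
- Runway 1 takes the first input plane, the early guards and $y$. It then takes the planes with the offset of $y$ in the two short rounds and the output.
- Runway $R$ takes the last input plane, the late guards, $y'$, and the output plane with the offset of $y'$.

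On the first $R-1$ runways, consecutive planes have nominal times exactly one separation apart and non-decreasing offsets. On runway $R$, the gap between the last guard and $y'$ is at least $\sigma-A-\frac58$ if $\sigma>2A$, and at least $\sigma-\frac58$ otherwise. In both situations it exceeds $A$. The other gaps on that runway are clearly large enough.

Finally we check the sequence, in all three cases. Distinct rounds and free planes have distinct nominal times; for $y$ and $y'$ this uses $C\ne A$ and $\sigma>A$. Within a round the chosen offsets increase. An early guard can share its nominal time only with an inner round or a late guard, and it precedes them. A late guard lands outside all other windows. Hence the planes land in the order of their earliest times. ∎

A selector lets the schedule choose $s$. We now turn this choice into a concave cost.

**Lemma 3.** *Let $\ell(z)=\gamma+\sum_{j=2}^{R-1}\lambda_jz_j$ have integer coefficients with*
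$$\sum_j\lambda_j\ne0,\qquad\sum_j|\lambda_j|\le n+1,\qquad|\gamma|\le\Omega/2 .$$
*There is an affine function $\psi(z,w)$, with coefficients in $\frac1\Omega\mathbb Z$, such that every state $z$ satisfies*
$$\min_{1\le s\le R}\psi(z,z^{(s)})=-|\ell(z)|,$$
*and the minimum is attained at $s=1$ or $s=R$.*

*Proof.* Replacing $\ell$ by $-\ell$ if necessary, assume $\Lambda=\sum_j\lambda_j\le-1$. Define
$$\kappa_j=\frac\gamma\Omega-\Lambda+2\sum_{i=j+1}^{R-1}\lambda_i\quad(1\le j\le R-1),\qquad \psi(z,w)=\sum_{j=1}^{R-1}\kappa_j(w_j-z_j)-\ell(z).$$
Then
$$\psi(z,z^{(s)})=\sum_{j=s}^{R-1}\kappa_j(z_{j+1}-z_j)-\ell(z).$$
For $s=R$ this is $-\ell(z)$. For $s=1$, use $z_1=-\Omega$, $z_R=\Omega$, $\kappa_{j-1}-\kappa_j=2\lambda_j$ and $\kappa_1+\kappa_{R-1}=2\gamma/\Omega$. The sum is then $2\ell(z)$, so the value is $\ell(z)$.

Now let $2\le s\le R-1$. We have $\kappa_{R-1}\ge\frac12$ and $|\kappa_j|\le\frac12+3(n+1)\le5n$. The differences $z_{j+1}-z_j$ for $s\le j\le R-2$ are positive and add up to at most $H$. So the sum is at least $\frac12(\Omega-H)-5nH\ge0$, and the value is at least $-\ell(z)$. ∎

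We write $[\,\cdot\,]$ for the indicator of a statement. Identify the $P=mk$ phases with the pairs $p=(e,q)$, where $1\le e\le m$ and $1\le q\le k$. Put
$$\Delta_p(\xi)=-1+[\xi_q\notin G_{e,q}]+\sum_{r<q}[\xi_r\in G_{e,r}].$$
This equals $-1$ if $q$ is the least index with $\xi_q\in G_{e,q}$, and it is non-negative otherwise. Therefore
$$\sum_{p}\ \min_{t\in\{0,1\}}2t\,\Delta_p(\xi)=-2\,\bigl|\{e:\xi\text{ covers }e\}\bigr|. \tag{1}$$
Replacing a product of indicators by a minimum over an auxiliary bit is a standard device of pseudo-Boolean optimization [12].

**Lemma 4.** *On the integer states of phase $p$, the function $2t\Delta_p(\xi)$ is the sum of:*

- *an affine function with integer coefficients;*
- *$O(kn)$ convex terms $|z_j-d|$ with integer $d$;*
- *$O(kn)$ concave terms $-|\ell(z)|$ with $\ell$ as in Lemma 3.*

*Proof.* The function is $-2t$ plus at most $kn$ terms $2t[\xi_r=v]$ with $v\in\{1,\dots,n\}$. Put $u=\xi_r-v$, an integer with $|u|\le n-1$. Then
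$$2t[u=0]=|u+1|+|u-1|-|u+1-nt|-|u-1-nt|-2|u-n+nt|+2(n-u).$$
Indeed, the right side is $0$ for $t=0$, and it is $|u+1|+|u-1|-2|u|=2[u=0]$ for $t=1$.

Count the term with factor 2 as two terms. Each form $\ell$ that occurs has coefficient 1 on $z_{r+1}$ and $\pm n$ on $z_{R-1}$, and $1\pm n\ne0$. On states $|\ell|\le2n$, so its constant term satisfies $|\gamma|\le2n+(n+1)H\le\Omega/2$. ∎

Algorithm 1 assembles the instance. To *charge* a function means to add it to a total $\Psi$, which is a function of the offsets.

**Algorithm 1: Construction of the instance**

For $p=1,\dots,P$:

1. Create a full $a$-round of phase $p$. If $p>1$, place it $A$ after the current last round and link the two. Charge the affine function of Lemma 4 on the new round.
2. For each convex term, append two full $a$-rounds at intervals of $A$, and link each to its predecessor. Charge the term on the first of them, called a *middle round*.
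3. For each concave term, append a selector whose input is the current last round. Charge $\psi(z,w)$ from Lemma 3, where $z$ and $w$ are the offsets of its input and its distinguished round.

Let $\Phi$ be the sum of the excesses of all links, with one modification. In the links of step 1, we omit the $(R-1)$th plane of both rounds from the excess. This lets the bit $t$ be chosen afresh in each phase.

Let $M$ be an integer upper bound on $|\Psi|$ over all offsets in the windows, obtained by bounding each term separately. Put
$$F=M\Phi+\Psi .$$

## 5 Proof of Hardness

**Theorem 1.** *Let $S$ be a fixed non-constant matrix as in Section 3. From an instance of the covering problem one can compute a threshold $K$ and an instance of $\mathrm{ALP}(S)$ with two types, $R=k+3$ runways and $N=O(mk^3n)$ planes, such that:*

*(i) if some vector covers every $e$, then some feasible schedule that respects the sequence has penalty at most $K$;*

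*(ii) otherwise every feasible schedule, whether or not it respects the sequence, has penalty greater than $K$.*

*The computation takes $O(mk^3n)$ arithmetic operations. All numerators and denominators are polynomially bounded in $m$, $k$ and $n$.*

*Proof.* Algorithm 1 has $mk$ phases, each with $O(kn)$ pieces of $O(k)$ planes. The bounds on size, numbers and running time follow from the explicit formulas.

**The function $F$ is a penalty.** It is a constant plus one function of each plane's offset. A plane of a middle round occurs in two excesses with opposite signs. Its function is therefore zero or a single term $|o-d|$. Every other plane has a linear function.

A function that is linear on the window is represented by putting the target at the cheaper end. A term $|o-d|$ with $d$ in the window is represented by putting the target at offset $d$. Thus the total penalty is $F+F_0$ for a computable constant $F_0$. The rates are non-negative integers, since one unit of time is $8\Omega$ units of offset. We make them positive at the end of the proof.

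**If $\xi$ covers every $e$, then $F=-2m$ is attained.** For each phase choose $t_p\in\{0,1\}$ minimizing $t\Delta_p(\xi)$. Give every full round of that phase the state encoding $(\xi,t_p)$. In the links of steps 1 and 2, put the $j$th planes of the two rounds on the same runway. Offsets do not decrease along these links, because $I_{R-1}$ moves upwards from phase to phase.

In each selector use Lemma 2(ii), with the $s\in\{1,R\}$ that attains the minimum in Lemma 3. After renaming runways, the pieces join into a feasible schedule that respects the sequence. It has $\Phi=0$, and $\Psi=-2m$ by Lemma 4 and (1).

**Otherwise every feasible schedule has $F\ge-2m+2$.** Fix the runway of each plane and the order on each runway. The offsets are then subject to bounds and difference constraints with integer right-hand sides. Also restrict each offset to one side of its target, so that $F$ becomes linear. The constraint matrix is totally unimodular, so the minimum is attained at integer offsets. It thus suffices to consider such schedules.

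Consider a link of step 1. The $j$th window of the later round lies below the $(j+1)$th window of the earlier round. By Lemma 1 and induction on $j$, the $j$th planes of the two rounds share a runway. The modified excess is therefore non-negative, and it is zero only if $\xi$ is unchanged. Together with Lemma 1, this shows that $\Phi$ is a sum of non-negative integers.

If $\Phi\ge1$, then $F\ge M-M=0\ge-2m+2$.

If $\Phi=0$, then Lemmas 1 and 2(i) show that all full rounds encode the same $\xi$, and that those of phase $p$ encode the same bit $t_p$. Each distinguished round has offsets $z^{(s)}$ for some $s$. Lemmas 3 and 4 and equation (1) give
$$F=\Psi\ge\sum_p2t_p\Delta_p(\xi)\ge-2(m-1).$$

**Positive rates.** Replace every rate $\rho$ by $N\rho+1$. All windows have length at most $\frac14$, so the new penalty lies between $N(F+F_0)$ and $N(F+F_0)+N/4$. The threshold $K=N(F_0-2m+1)$ separates the two cases. ∎

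## 6 Algorithm Run-Time Complexity

We now give the upper bounds. Both arguments are standard, and we include them to show that the lower bounds are close to best possible.

**Lemma 5.** *If all entries of $S$ are equal, $\mathrm{ALP}(S)$ is solvable in polynomial time with $R$ part of the input.*

*Proof.* Let $A$ be the common entry. Among $R+1$ consecutive planes two share a runway, so $ST_{i+R}\ge ST_i+A$ is necessary. For non-decreasing times it is also sufficient, by using the runways cyclically. What remains is a linear program. ∎

**Lemma 6.** *For fixed $S$ and $R$, $\mathrm{ALP}(S)$ is solvable with $O(N^{R+2})$ arithmetic operations. For fixed $S$ and integer $E_i,T_i,L_i$, it is solvable in polynomial time with $R$ part of the input.*

*Proof.* Let $S_{\max}$ be the largest entry of $S$. Let $\Theta$ contain all numbers obtained by adding an integer of absolute value at most $NS_{\max}$ to some $E_j$, $T_j$ or $L_j$.

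Fix the runways of an optimal schedule and the side of its target on which each plane lands. At a vertex of the resulting linear program, every time is joined to some $E_j$, $T_j$ or $L_j$ by a path of tight difference constraints. So some optimal schedule uses only times in $\Theta$. The set $\Theta$ has $O(N^2)$ elements. They have at most $3N$ fractional parts, so only $O(N)$ lie in any interval of length $S_{\max}$.

We find a shortest path in an acyclic graph. A node consists of an index $i$, a time $\theta\in\Theta$ and $R-1$ records. It means that the planes before $i$ have landed by $\theta$, and that plane $i$ has been given a runway which it may use from $\theta$ on. The records give the type and time of the last landing on each other runway. A record is blank if there is no such landing later than $\theta-S_{\max}$. There are two kinds of moves.

- *Wait:* advance $\theta$ to the next element of $\Theta$.
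- *Land:* if $\theta\in[E_i,L_i]$, pay the penalty of plane $i$ and add its record. If $i=N$, stop. Otherwise choose one of the $R$ runways for plane $i+1$ and remove its record. Move to the first element of $\Theta$ that is at least $\theta$ and is permitted by that record.

Records are blanked as they expire. The path starts at $i=1$ and $\theta=\min\Theta$ with blank records. By the triangle inequality, complete paths describe exactly the feasible schedules that respect the sequence and have times in $\Theta$.

There are $O(N\cdot N^2\cdot N^{R-1})$ nodes with at most $R+1$ moves each. Successors in $\Theta$ can be tabulated in $O(N^2\log N)$ operations. This proves the first claim.

For integer data, a record takes only a constant number of values once $\theta$ is known. The runways are interchangeable, so it is enough to store how often each value occurs. This leaves $R^{O(1)}$ possibilities, and we may assume $R\le N$. ∎

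## 7 Results

SETH [13] states that for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

**Theorem 2.** *Let $S$ be a fixed matrix of positive integers that satisfies the triangle inequality. For every fixed $R$, $\mathrm{ALP}(S)$ is solvable with $O(N^{R+2})$ arithmetic operations. If all entries of $S$ are equal, it is solvable in polynomial time with $R$ part of the input. Otherwise, already for instances with two types:*

*(a) it is strongly NP-hard with $R$ part of the input;*

*(b) it is W[2]-hard with parameter $R$;*

*(c) assuming SETH, there are no $R\ge5$ and $\varepsilon>0$ for which it is solvable on $R$ runways in time $O(N^{R-3-\varepsilon})$, even allowing a factor polynomial in the bit length of the numbers.*

*Proof.* The upper bounds are Lemmas 5 and 6.

Hitting Set asks whether at most $k$ elements of $\{1,\dots,n\}$ meet each of $m$ given sets. It is NP-hard [14] and W[2]-hard with parameter $k$ [15]. It is the covering problem in which $G_{e,r}$ is the $e$th set for every $r$. Theorem 1 therefore gives (a) and (b).

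For (c), put $k=R-3\ge2$, and assume without loss of generality that $\varepsilon<1$. Take a formula of any fixed width with $\nu$ variables and $m=\nu^{O(1)}$ clauses. Add dummy variables so that $k$ divides $\nu$, and split the variables into $k$ equal groups. Number the $n=2^{\nu/k}$ assignments of each group. Let $G_{e,r}$ contain the assignments of group $r$ that make a literal of clause $e$ true.

The formula is satisfiable exactly when some vector covers every $e$. Theorem 1 produces $N\le2^{\nu/k}\nu^{O(1)}$ planes, with numbers of $O(\nu)$ bits, in time $2^{\nu/k}\nu^{O(1)}$. The supposed algorithm would thus decide satisfiability in time $2^{(1-\varepsilon/k)\nu}\nu^{O(1)}$. The saving $\varepsilon/k$ does not depend on the width, which contradicts SETH. ∎

In [1] each runway is timed separately after the allocation, so the final schedule need only follow the sequence on each runway. Statements (a)–(c) hold for that version as well. In Theorem 1, the good schedule respects the whole sequence, while the lower bound covers all feasible schedules.

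Once an allocation is known, the best landing times are the solution of a linear program. So for a non-constant matrix, no polynomial-time rule in place of Proposition 1 of [1] always finds an optimal allocation, unless P = NP. Under SETH, an exact $O(N^3)$ algorithm is impossible for every fixed $R\ge7$.

## 8 Conclusion

For a fixed table of positive integer separations satisfying the triangle inequality, we have classified the ALP with a given sequence. Unless P = NP, it is polynomial for arbitrarily many runways exactly when all separations are equal. For every other such table and $R\ge5$, the best exponent of $N$ lies between $R-3$ and $R+2$ under SETH.

The lower bounds concern exact optimization with individual penalty rates. They use a time grid that becomes finer as the instance grows, and Lemma 6 shows that integer times would not suffice. The exact exponent remains open, and we prove no superlinear bound for $R\le4$.

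## References

[1] A. Awasthi, O. Kramer, J. Lässig. Aircraft landing problem: Efficient algorithm for a given landing sequence. arXiv:1311.2880, 2013.

[2] M. R. Garey, R. E. Tarjan, G. T. Wilfong. One-processor scheduling with symmetric earliness and tardiness penalties. *Mathematics of Operations Research* 13, 1988.

[3] J. E. Beasley, M. Krishnamoorthy, Y. M. Sharaiha, D. Abramson. Scheduling aircraft landings—the static case. *Transportation Science* 34, 2000.

[4] J. Hurink, S. Knust. List scheduling in a parallel machine environment with precedence constraints and setup times. *Operations Research Letters* 29, 2001.

[5] D. Briskorn, R. Stolletz. Aircraft landing problems with aircraft classes. *Journal of Scheduling* 17, 2014.

[6] A. Lieder, D. Briskorn, R. Stolletz. A dynamic programming approach for the aircraft landing problem with aircraft classes. *European Journal of Operational Research* 243, 2015.

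[7] A. Faye. A quadratic time algorithm for computing the optimal landing times of a fixed sequence of planes. *European Journal of Operational Research* 270, 2018.

[8] J. Elffers, M. de Weerdt. Scheduling with two non-unit task lengths is NP-complete. arXiv:1412.3095, 2014.

[9] K. Heeger, H. Molter. Minimizing the number of tardy jobs with uniform processing times on parallel machines. arXiv:2404.14208, 2024.

[10] K. Bringmann, A. Dürr, K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[11] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[12] E. Boros, P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics* 123, 2002.

[13] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 2001.

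[14] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[15] R. G. Downey, M. R. Fellows. *Parameterized Complexity*. Springer, 1999.
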